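# The Capacity Inverse Minimum Cost Flow Problem on Networks of Small Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the rectilinear capacity inverse minimum cost flow problem, the arc capacities of a network are to be changed by the least total amount that makes a given feasible flow optimal. Güler and Hamacher proved the problem $\mathcal{NP}$-complete for unit capacities, and $\mathcal{APX}$-hard, by reduction from the feedback arc set problem. That problem is easy on planar graphs and on graphs of small treewidth. We show that the inverse problem is not.

With unit capacities and binary encoded costs it is $\mathcal{NP}$-complete already for treewidth two, which is best possible. Under the Exponential Time Hypothesis we prove two further bounds for unit capacities. On planar networks of treewidth three, ratio $1+\varepsilon$ requires time $L^{\Omega(1/\varepsilon)}$, where $L$ is the input length. If the treewidth may grow, however slowly, no polynomial algorithm attains a fixed ratio below 2. On the other hand, we give a quasi-polynomial approximation scheme for networks of polylogarithmic treewidth with arbitrary integer costs and capacities.

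**Keywords:** inverse problems, minimum cost flows, negative cycles, treewidth, approximation

## 1 Introduction

An inverse optimization problem starts from a solution and asks for the smallest correction of the data under which this solution is optimal [2]. Here the underlying problem is the minimum cost flow problem on a directed graph $G=(N,A)$ with integer capacities $u_{ij}\ge 0$, costs $c_{ij}\ge 0$ and balances $b(i)$:

$$
\min\Big\{\sum_{(i,j)\in A}c_{ij}x_{ij}\ :\ \sum_{j}x_{ij}-\sum_{j}x_{ji}=b(i)\ \ \forall i\in N,\quad 0\le x\le u\Big\}.
$$

Güler and Hamacher [14] introduced the inverse problem in which only the capacities may be corrected. We write R-IMCF for its version under the rectilinear norm. Their main theorem states that R-IMCF is $\mathcal{NP}$-complete on unit capacity networks, and their reduction from the feedback arc set problem (FAS) also gives $\mathcal{APX}$-hardness.

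Later lower bounds for FAS carry over through this reduction. Guruswami, Manokaran and Raghavendra [16] excluded every constant ratio under the Unique Games Conjecture, and a recent preprint [19] obtains this from $\mathcal P\ne\mathcal{NP}$ for the equivalent vertex version. However, FAS is polynomially solvable on planar graphs [13] and fixed-parameter tractable in the treewidth [7]. The reduction therefore says nothing about such networks.

The closest results for restricted graphs concern related deletion problems. Bérczi, Göke, Mendoza-Cadena and Mnich [5] show that destroying all negative cycles with the fewest arcs is $\mathcal{NP}$-hard for constant pathwidth, and they prove several W[1]-hardness results. The same problem is studied in temporal reasoning [9, 11]. For length-bounded cuts, Baier et al. [3] prove $\mathcal{NP}$-hardness on series-parallel graphs when both lengths and capacities are large. Fluschnik et al. [12] prove it on planar graphs, and Dvořák and Knop [10] prove W[1]-hardness in the pathwidth. All these results concern exact solutions.

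Our goal is to determine how much of the hardness in [14] survives on networks of small treewidth. Let $L$ be the binary input length, and let ETH denote the Exponential Time Hypothesis [17]. We prove the following.

- R-IMCF is $\mathcal{NP}$-complete on unit capacity networks of treewidth two (Theorem 3). It is polynomially solvable for treewidth one.
- Under ETH, ratio $1+\varepsilon$ requires time $L^{\Omega(1/\varepsilon)}$ on planar unit capacity networks of treewidth at most three (Theorem 5).
- Under ETH, no fixed ratio below 2 is attainable in time $f(t)L^{O(1)}$ on unit capacity networks of treewidth $t$, for any computable $f$ (Theorem 6). This excludes polynomial time even for treewidth $\log^*|N|$.
- For arbitrary capacities and costs, ratio $1+\varepsilon$ is attainable in time $L^{O(t^7\log^3L/\varepsilon)}$ (Theorem 10). The given flow becomes exactly optimal, and only the change of the capacities is approximated.

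The first two results use exponentially large costs, which cannot be avoided for fixed treewidth. We do not improve the inapproximability factor on unrestricted networks.

Section 2 restates R-IMCF as a deletion problem. Section 3 contains the lower bounds and Section 4 the approximation scheme. Section 5 lists open questions.

## 2 Problem Definition

Given a network and a feasible integer flow $\hat x$, R-IMCF asks for capacities $\hat u\ge\hat x$ that make $\hat x$ a minimum cost flow and minimize $\|\hat u-u\|_1$. Planarity and treewidth refer to the underlying simple undirected graph. We assume that there are no loops.

A *deletion instance* is a directed graph $D$ with integer arc costs, possibly with parallel arcs. Each arc is either *fixed* or *deletable* at a positive integer *price*. A *repair* is a set $S$ of deletable arcs such that $D-S$ has no negative cycle. We denote its total price by $p(S)$ and the least price of a repair by $\mathrm{opt}(D)$, which is $\infty$ if there is none.

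By [14, Proposition 1], R-IMCF is the deletion problem on the residual graph of $\hat x$. An arc with $\hat x_{ij}<u_{ij}$ gives a deletable arc $(i,j)$ of cost $c_{ij}$ and price $u_{ij}-\hat x_{ij}$. An arc with $\hat x_{ij}>0$ gives a fixed arc $(j,i)$ of cost $-c_{ij}$.

A node potential $\pi$ *satisfies* an arc $(v,w)$ of cost $c$ if $\pi(w)-\pi(v)\le c$. We use the following standard fact [1].

**Proposition 1.** *A set $S$ of deletable arcs is a repair if and only if some potential satisfies all arcs outside $S$.*

Deletion instances with unit prices can in turn be realized by unit capacity networks.

**Lemma 2.** *Let $D$ be a deletion instance with unit prices and treewidth $t$, and let $B\ge1$ be an integer. In time polynomial in $B$ and the size of $D$ one can construct a unit capacity instance of R-IMCF whose optimum $\mathrm{opt}$ satisfies*
$$\min\{\mathrm{opt},B\}=\min\{\mathrm{opt}(D),B\}.$$
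*The network is simple and acyclic, has treewidth at most $\max\{t,2\}$, and is planar if $D$ is.*

**Proof:** Replace each fixed arc by $B$ parallel deletable copies of price 1. A repair with fewer than $B$ arcs leaves a copy of every fixed arc, so $\min\{\mathrm{opt}(D),B\}$ does not change.

Let $\Gamma$ be the largest absolute cost. Replace each arc $e=(v,w)$ by a new node $z_e$ and two arcs of capacity 1. The arc $(v,z_e)$ has flow 0 and cost $\Gamma+c_e$, and the arc $(w,z_e)$ has flow 1 and cost $\Gamma$. The balances are those of this flow.

In the residual graph, $e$ has become a path $v,z_e,w$ of cost $c_e$ whose only deletable arc has price 1. Duplicating and subdividing edges preserves planarity and keeps the treewidth at most $\max\{t,2\}$. □

## 3 Complexity of R-IMCF on Networks of Small Treewidth

We begin with exact solutions. The subset sum problem asks whether some subfamily of positive integers $a_1,\dots,a_m$ has a given sum $T$. Number problems are also the starting point of the reductions in [3, 5].

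**Theorem 3.** *The decision version of R-IMCF is $\mathcal{NP}$-complete on unit capacity networks of treewidth two.*

**Proof:** A repair can be verified by negative cycle detection, so the problem is in $\mathcal{NP}$.

Given a subset sum instance with $m\ge2$, take nodes $y_0,\dots,y_m$ and write $\Delta_i=\pi(y_i)-\pi(y_{i-1})$. Each of the inequalities
$$
\Delta_i\le 0,\qquad \Delta_i\ge a_i,\qquad \Delta_i\ge 0,\qquad \Delta_i\le a_i
$$
is expressed by one arc between $y_{i-1}$ and $y_i$. Two more arcs express $\pi(y_m)-\pi(y_0)=T$. All arcs have price 1, and the underlying graph is a cycle.

For each $i$ the first two inequalities contradict each other. A repair with at most $m$ arcs therefore contains exactly one of these two arcs for each $i$, and nothing else. Its potential has $\Delta_i\in\{0,a_i\}$ and $\sum_i\Delta_i=T$. Conversely, a subfamily with sum $T$ defines a potential that violates exactly $m$ arcs. Lemma 2 with $B=m+1$ completes the proof. □

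The theorem is best possible in two respects. For treewidth one, every cycle has only two nodes, so each adjacent pair can be treated separately by trying all relevant potential differences. Moreover, by shortest paths every repair has an integer potential in $[-|N|c_{\max},0]$, where $c_{\max}$ is the largest cost. Dynamic programming over a tree decomposition thus solves R-IMCF in polynomial time when the treewidth is fixed and the costs are polynomially bounded.

For hardness of approximation we need a gadget in which one deletion chooses among many alternatives. Encoding a choice by the position of a cut along a path is a familiar device, used for instance in [10].

**Transformation Algorithm:** Let $Y$ be a set of nodes and $v_0\notin Y$ a *base* node. Let $\delta^1\ge\dots\ge\delta^q$ be vectors in $\mathbb Z^Y$, ordered componentwise, and put $J=1+\max_{y}(\delta^1_y-\delta^q_y)$. The *selector* for these data is built as follows.

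1. Add new nodes $v_1,\dots,v_q$ and deletable arcs $(v_{s-1},v_s)$ of cost 0 and price 1, for $s=1,\dots,q$.
2. Add a fixed arc $(v_q,v_0)$ of cost $-J$.
3. For all $s$ and all $y\in Y$, add a fixed arc $(v_{s-1},y)$ of cost $\delta^s_y$ and a fixed arc $(y,v_s)$ of cost $J-\delta^s_y$.

Steps 1 and 2 create a negative cycle, so every repair contains an arc of the selector.

**Lemma 4.** *Let $1\le r\le q$. A potential $\pi$ on $Y\cup\{v_0\}$ extends to one that satisfies all arcs of the selector except $(v_{r-1},v_r)$ if and only if $\pi(y)-\pi(v_0)=\delta^r_y$ for all $y\in Y$.*

**Proof:** We may assume $\pi(v_0)=0$.

"⇒" The remaining arcs of Steps 1 and 2 give $\pi(v_{r-1})\le0$ and $\pi(v_r)\ge\pi(v_q)\ge J$. The arcs $(v_{r-1},y)$ and $(y,v_r)$ then give $\pi(y)\le\delta^r_y$ and $\pi(y)\ge\delta^r_y$.

"⇐" Put $\pi(v_s)=0$ for $s<r$ and $\pi(v_s)=J$ for $s\ge r$. This satisfies the remaining arcs of Steps 1 and 2. The arc $(v_{s-1},y)$ requires $\delta^r_y\le\delta^s_y$ if $s\le r$, and $\delta^r_y\le\delta^s_y+J$ otherwise. The arc $(y,v_s)$ requires $\delta^s_y\le\delta^r_y$ if $s\ge r$, and $\delta^s_y\le\delta^r_y+J$ otherwise. All four conditions follow from the ordering of the vectors and the choice of $J$. □

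**Theorem 5.** *Assume ETH. There is a constant $\gamma>0$ such that, for every sufficiently small fixed $\varepsilon>0$, no algorithm with running time $O(L^{\gamma/\varepsilon})$ approximates R-IMCF within $1+\varepsilon$ on planar unit capacity networks of treewidth at most three.*

**Proof:** By the sparsification lemma [17] and the textbook reduction from 3-SAT [8], there is an $\alpha>0$ such that subset sum with $m$ numbers of $O(m)$ bits cannot be solved in time $O(2^{\alpha m})$. Let $\gamma=\alpha/4$, let $\varepsilon\le\min\{\gamma,1/3\}$, and put $k=\lceil1/\varepsilon\rceil-1$. Then $\varepsilon k<1$ and $k\ge1/(2\varepsilon)$.

We may assume $m\ge k$. Split the numbers into $k$ nonempty blocks of size at most $\lceil m/k\rceil$. Grouping of this kind is standard in lower bounds for $k$-SUM [20]. Take nodes $y_0,\dots,y_k$. For block $i$ add a selector with base $y_{i-1}$ and $Y=\{y_i\}$, whose list consists of the subset sums of the block in decreasing order. Two fixed arcs express $\pi(y_k)-\pi(y_0)=T$.

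Every repair has at least $k$ arcs. By Lemma 4, a repair with exactly $k$ arcs exists if and only if $T$ is a sum of one subset sum from each block.

The graph of the $i$-th selector is a wheel with hub $y_i$, and $y_{i-1}y_i$ is one of its spokes. The whole graph arises by gluing these wheels to the cycle $y_0,\dots,y_k$, each along one edge. Wheels are planar and have treewidth at most three, and gluing along an edge preserves both properties.

Lemma 2 with $B=k+1$ gives a network with $L\le2^{2\varepsilon m}m^{O(1)}$, constructed within a time bound of the same form. Since $(1+\varepsilon)k<k+1$, the assumed algorithm would decide the subset sum instance in time $2^{\alpha m/2}m^{O(1)}$, a contradiction. □

In particular, under ETH these networks admit no approximation scheme with running time $f(\varepsilon)L^{O(1)}$.

To obtain a constant gap we use a theorem of Guruswami, Lin, Ren, Sun and Wu [15].

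**Parameterized Inapproximability Theorem:** Assume ETH. There is an $\varepsilon_0>0$ with the following property. Consider binary constraint systems with $\kappa$ variables and explicitly listed constraints. For no computable $f$ can one distinguish, in time $f(\kappa)$ times a polynomial in the input length, between satisfiable systems and systems in which every assignment violates at least an $\varepsilon_0$ fraction of the constraints.

**Theorem 6.** *Assume ETH and fix $\varepsilon\in(0,1)$. For no computable $f$ can R-IMCF be approximated within $2-\varepsilon$ in time $f(t)L^{O(1)}$ on unit capacity networks of treewidth at most $t$. This holds even for polynomially bounded costs.*

**Proof:** Take a constraint system with $\kappa$ variables and alphabet $\{0,\dots,U-1\}$. Choose a constant $\ell$ with $(1-\varepsilon_0)^\ell<\varepsilon$. A *test* is an ordered $\ell$-tuple of constraints, with repetitions allowed. Let $m$ be the number of tests. We may assume that the constraints of each single test are jointly satisfiable, since otherwise the system is recognized as unsatisfiable.

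Create one node for each variable and a further node $o$. For a test, let $Y$ consist of its variables and $o$. List the assignments $a^1,\dots,a^q$ to these variables that satisfy the test, and put $a^s_o=0$. There are at most $U^{2\ell}$ of them. Add a selector with a new base node and the vectors
$$\delta^s_y=a^s_y-sU\qquad(y\in Y),$$
which decrease componentwise in $s$.

Suppose that an assignment $a$ satisfies the system. Put $\pi(o)=0$, and put $\pi(y)=a_y$ for every variable $y$. If $a$ restricts to $a^r$ in a test, give the base of that test the potential $rU$. By Lemma 4 one deletion per selector suffices, so $\mathrm{opt}(D)=m$.

Suppose instead that every assignment violates an $\varepsilon_0$ fraction of the constraints. Let $S$ be a repair with potential $\pi$. Assign to each variable $y$ the value $\pi(y)-\pi(o)$ if it lies in the alphabet, and 0 otherwise. If $S$ has exactly one arc in a selector, Lemma 4 shows that this assignment satisfies the corresponding test. At most $(1-\varepsilon_0)^\ell m<\varepsilon m$ tests are satisfied, and all other selectors contain at least two arcs of $S$. Hence $\mathrm{opt}(D)>(2-\varepsilon)m$.

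Removing $o$ and the variable nodes leaves disjoint cycles and edges, so the treewidth is at most $\kappa+3$. The size and the costs are polynomial. Lemma 2 with $B=2m$ preserves the gap, and the claim follows from [15]. □

**Corollary 7.** *Assume ETH, and let $t(\cdot)$ be computable, nondecreasing and unbounded. No polynomial algorithm attains a fixed ratio below 2 for R-IMCF on unit capacity networks of treewidth at most $t(|N|)$.*

**Proof:** In the preceding construction, add isolated nodes until $t(|N|)\ge\kappa+3$. Their number is bounded by a computable function of $\kappa$. □

## 4 An Approximation Scheme for R-IMCF

In this section we show that Theorems 5 and 6 cannot be strengthened to $\mathcal{APX}$-hardness for polylogarithmic treewidth, unless $\mathcal{NP}$ has quasi-polynomial algorithms. We work with an arbitrary deletion instance $D$ of treewidth at most $t$, where $t\ge1$. We assume that $D$ has a repair, which is the case exactly when its fixed arcs contain no negative cycle.

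Dynamic programming meets an obstacle here. A part of the network may offer exponentially many different distances between its boundary nodes, and rounding them can turn a negative cycle into a nonnegative one. We will show that each distance either has a short approximate description or can be raised cheaply, with the same threshold in both cases.

We arrange the arcs of $D$ as the leaves of a rooted binary tree. The set $C$ of arcs below a tree node is a *cluster*. Its *boundary* $\partial C$ consists of the nodes incident with both an arc in $C$ and an arc outside $C$.

A tree of depth $h=O(\log L)$ with all boundaries of size at most $\omega=O(t)$ can be found in time $2^{O(t)}L^{O(1)}$. Indeed, one computes a tree decomposition of width at most $2t+1$ [18] and converts it into a binary one of logarithmic depth and width $O(t)$ [6]. Each arc is then assigned to a bag containing its ends, and the arcs of each bag are attached as a balanced binary tree. We take $h,\omega\ge1$.

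A *$C$-repair* is a set $S\subseteq C$ of deletable arcs such that $C-S$ has no negative cycle. Let $d_{C,S}(x,y)$ be the distance from $x$ to $y$ in $C-S$, possibly $\infty$. A $C$-repair $S'$ *dominates* $S$ if $d_{C,S'}(x,y)\ge d_{C,S}(x,y)$ for all $x,y\in\partial C$.

**Lemma 8.** *Let $C$ have children $C_1,C_2$, and let $S$ be a $C$-repair. If $S_i$ is a $C_i$-repair dominating $S\cap C_i$ for $i=1,2$, then $S_1\cup S_2$ is a $C$-repair dominating $S$.*

**Proof:** A cycle of $C-(S_1\cup S_2)$ that lies within one child is nonnegative. Consider any other cycle, or a path between two nodes of $\partial C$. It splits into maximal subpaths within one child, each with both ends on the boundary of that child. By domination, each subpath can be replaced by a path of no greater cost in $C-S$. This gives a closed walk, or a walk with the same ends, in $C-S$. Both assertions follow. □

Fix $\varepsilon\in(0,1]$ and put
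$$
\eta=\frac{\varepsilon}{2h},\qquad Z=\omega h,\qquad g=\Big\lceil\frac{4\omega^4h}{\eta}\Big\rceil,\qquad M=gZ+1 .
$$
Then $(1+\eta)^h\le1+\varepsilon\le2$. Working from the leaves upwards, we compute for each cluster $C$ a list $\mathcal L(C)$ of $C$-repairs with the following property.

**List Property:** Every $C$-repair $S$ is dominated by a member of $\mathcal L(C)$ of price at most $(1+\eta)^{\mathrm{height}(C)}p(S)$.

Suppose that the lists of all proper subclusters $K$ of $C$ are known. A *budget* is 0 or a power of two not exceeding four times the total price of all deletable arcs. For each $K$, each ordered pair $v\ne w$ in $\partial K$ and each budget, we select a member of $\mathcal L(K)$ within the budget that maximizes the distance from $v$ to $w$, if there is such a member. We call the maximum a *benchmark*.

Let $\mathcal B$ consist of all finite benchmarks and all arc costs. Then $|\mathcal B|\le L^{O(1)}$. Let $n$ be the number of nodes of $D$ and $\Gamma\ge1$ a bound on its absolute costs. Define $\mathcal T$ to consist of $\infty$ and all numbers
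$$
\Sigma-j\,2^i,\qquad \Sigma\text{ a sum of at most $M$ members of }\mathcal B,\quad 0\le j\le2M,\quad 1\le 2^i\le3n\Gamma,
$$
with $i$ and $j$ integers. Thus $|\mathcal T|\le L^{O(M)}$. The next lemma is the core of the algorithm. Its averaging step follows the shifting technique of Baker [4].

**Lemma 9.** *Let $S$ be a $C$-repair and let $x\ne y$ be nodes of $\partial C$. Given the selected list members, one can compute in time polynomial in $L$ and $M$ a set $R\subseteq C$ of deletable arcs and a number $\tau\in\mathcal T$ such that*
$$
p(R)\le\frac{\eta}{\omega^2}\,p(S)\qquad\text{and}\qquad d_{C,S}(x,y)\le\tau\le d_{C,S\cup R}(x,y).
$$

**Proof:** Put $d=d_{C,S}(x,y)$. If $d=\infty$, take $R=\emptyset$ and $\tau=\infty$. Otherwise let $\varphi(v)=d_{C,S}(x,v)$. We consider only nodes with $\varphi(v)<\infty$.

*Links.* For a proper subcluster $K$ and $v\ne w$ in $\partial K$, take the smallest budget that is at least $2p(S\cap K)$. Let $W(K,v,w)$ be the list member selected for this budget and $\beta(K,v,w)$ its benchmark. The List Property shows that this member exists and that
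$$
p(W(K,v,w))\le4p(S\cap K),\qquad \beta(K,v,w)\ge d_{K,S\cap K}(v,w).\tag{1}
$$

A *link* from $v$ to $w$ is either an arc $(v,w)$ of $C-S$, whose *value* is its cost, or a triple $(K,v,w)$, whose value is $\beta(K,v,w)$. The *excess* of the link is its value plus $\varphi(v)-\varphi(w)$. By (1) every excess is nonnegative. Finite excesses are integers of size at most $3n\Gamma$.

Let $\sigma$ be the least number such that some path from $x$ to $y$ consists of at most $M$ links, each of excess at most $\sigma$. Put $\sigma=\infty$ if no finite number qualifies. If $\sigma$ is finite, the values on such a path have a sum $\Sigma$ with
$$d\le\Sigma\le d+M\sigma.\tag{2}$$
If $\sigma=0$, take $R=\emptyset$ and $\tau=\Sigma=d$. From now on let $\sigma>0$.

*Choice of $R$.* Call a link *light* if its excess is less than $\sigma$. Let $\lambda(v)$ be the least number of light links on a path from $x$ to $v$. By the definition of $\sigma$ we have $\lambda(y)>M$.

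For $a\in\{0,Z,\dots,(g-1)Z\}$, let $R_a$ be the union of the sets $W(K,v,w)$ over all triples with $a<\lambda(v)\le a+Z$. Each triple contributes to at most one $R_a$. Each cluster has at most $\omega^2$ triples, and each arc lies in at most $h$ proper subclusters of $C$. By (1),
$$\sum_a p(R_a)\le4\omega^2h\,p(S).$$
Choose $a$ so that $R=R_a$ is cheapest. Then $p(R)\le4\omega^2h\,p(S)/g\le\eta\,p(S)/\omega^2$.

*The distance increases.* We claim that
$$d_{C,S\cup R}(x,y)\ge d+\sigma.\tag{3}$$
Suppose that $P$ is a simple path from $x$ to $y$ in $C-(S\cup R)$ of cost less than $d+\sigma$. The excesses of its arcs sum to less than $\sigma$, so all its arcs are light. Hence $\lambda$ is finite on $P$ and grows by at most 1 along each arc.

Let $e$ be the arc of $P$ that leaves the last node with $\lambda\le a$. Its head has $\lambda=a+1$, and all later nodes have $\lambda>a$.

Consider the tree path from the leaf $\{e\}$ up to $C$. The siblings of its clusters other than $C$ partition $C\setminus\{e\}$ into at most $h$ proper subclusters. Split the part of $P$ after $e$ into maximal subpaths within one of these siblings. Each subpath has both ends on the boundary of its sibling. Since $P$ is simple, there are at most $\omega h=Z$ subpaths.

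If $\lambda$ grew by at most 1 along each subpath, then $\lambda(y)\le a+1+Z\le M$, which is false. Let $Q$ be the first subpath along which $\lambda$ grows by at least 2, and let it run from $v$ to $w$ in the cluster $K$. At most $Z-1$ subpaths precede it, so $a<\lambda(v)\le a+Z$. Therefore $W(K,v,w)\subseteq R$.

Since $Q$ avoids $W(K,v,w)$, its cost is at least $\beta(K,v,w)$. In particular this benchmark is finite. Since $\lambda(w)\ge\lambda(v)+2$, the link $(K,v,w)$ is not light. Thus the excesses of the arcs of $Q$ already sum to at least $\sigma$. This contradiction proves (3).

*Choice of $\tau$.* If $\sigma=\infty$, take $\tau=\infty$. Otherwise choose $i$ with $2^i\le\sigma<2^{i+1}$, and put
$$j=\big\lfloor(\Sigma-d)/2^i\big\rfloor,\qquad\tau=\Sigma-j\,2^i.$$
By (2) we have $0\le j\le2M$, so $\tau\in\mathcal T$. Moreover $d\le\tau<d+2^i\le d+\sigma$, and (3) gives the required upper bound.

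All steps are shortest path computations or breadth-first searches, and $\sigma$ is found by trying every excess. □

**List Algorithm**

1. For each leaf $C$, let $\mathcal L(C)$ consist of all $C$-repairs. There are at most two.
2. Process the other clusters from the bottom up. If $C$ has children $C_1,C_2$, consider every union $S=S_1\cup S_2$ with $S_i\in\mathcal L(C_i)$ that is a $C$-repair.
3. For each such $S$, apply Lemma 9 to all ordered pairs $x\ne y$ in $\partial C$, obtaining $R_{xy}$ and $\tau_{xy}$. Form the candidate $S\cup\bigcup_{x,y}R_{xy}$ with *signature* $(\tau_{xy})_{x,y}$.
4. Let $\mathcal L(C)$ contain one cheapest candidate for each signature that occurs.
5. Output a cheapest member of the list at the root.

**Theorem 10.** *For $0<\varepsilon\le1$ and $t\ge1$, the List Algorithm approximates R-IMCF within $1+\varepsilon$ on every feasible instance of treewidth at most $t$. Its running time is $L^{O(t^7\log^3L/\varepsilon)}$.*

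**Proof:** We prove the List Property by induction. It is clear for leaves. Let $S^*$ be a repair of a cluster $C$ with two children. By induction and Lemma 8, Step 2 considers a $C$-repair $S$ that dominates $S^*$ and satisfies
$$p(S)\le(1+\eta)^{\mathrm{height}(C)-1}p(S^*).$$

The candidate formed from $S$ has price at most $(1+\eta)p(S)$, since there are at most $\omega^2$ pairs. Let $S'$ be the candidate kept for its signature. It is no more expensive, and it is a $C$-repair because it contains one. Deleting further arcs never decreases a distance, so Lemma 9 gives
$$d_{C,S'}(x,y)\ge\tau_{xy}\ge d_{C,S}(x,y)\ge d_{C,S^*}(x,y)$$
for all $x\ne y$ in $\partial C$. This proves the List Property. At the root it yields a repair of price at most $(1+\eta)^h\,\mathrm{opt}(D)\le(1+\varepsilon)\,\mathrm{opt}(D)$.

Each list has at most $|\mathcal T|^{\omega^2}\le L^{O(\omega^2M)}$ members, and the running time is polynomial in this bound. Finally, $M=O(\omega^5h^3/\varepsilon)$ with $\omega=O(t)$ and $h=O(\log L)$. □

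**Corollary 11.** *R-IMCF has a quasi-polynomial approximation scheme on networks of treewidth $(\log L)^{O(1)}$. It is therefore not $\mathcal{APX}$-hard on these networks, unless every problem in $\mathcal{NP}$ can be solved in quasi-polynomial time.*

## 5 Conclusions and Future Work

We have extended the $\mathcal{NP}$-completeness theorem of Güler and Hamacher to unit capacity networks of treewidth two, the smallest possible value. Under ETH, efficient approximation schemes are excluded on planar networks of treewidth three. Under the same hypothesis, fixed ratios below 2 are excluded in polynomial time as soon as the treewidth is unbounded. The quasi-polynomial scheme shows that, for polylogarithmic treewidth, such a constant gap cannot be $\mathcal{NP}$-hard unless $\mathcal{NP}$ has quasi-polynomial algorithms.

The results also apply to the bicriteria problem of [14], which minimizes the number of changed arcs among the Chebyshev optimal solutions. With unit capacities this problem coincides with R-IMCF. In general it is the deletion problem in which arcs priced above the Chebyshev optimum are fixed and all other deletable arcs have price 1, so the List Algorithm can be used.

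Two questions remain open. For fixed treewidth, we do not know whether the logarithmic factors in the exponent of Theorem 10 can be removed. By Theorem 5, the factor $1/\varepsilon$ is necessary under ETH. We also do not know whether R-IMCF is $\mathcal{APX}$-hard on planar networks of unbounded treewidth.
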